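# A polyhedral criterion for compactness of blocked Gibbs samplers in generalized double Pareto and related scale models

Claude

*Autonomous unpublished manuscript*

**Abstract:** For regression with a generalized double Pareto prior and a design of full column rank, Pal, Khare and Hobert (2017) found that a two-block Gibbs sampler is trace class, while a three-block sampler is not Hilbert–Schmidt. We ask which of all possible blockings behave like the first, and whether the answer can be read off the density. We consider proper densities of the form monomial × exp(−sum of monomials), with one optional further term such as a full-rank Gaussian likelihood. For every partition of the coordinates and every scan order, we give a necessary and sufficient condition for compactness of the Markov operator. It is a finite problem in linear inequalities that involves only the exponents. A related dimension count is necessary for the Hilbert–Schmidt property. It is also sufficient under an invariance condition on the optional term, which is vacuous when that term is absent. For designs of full column rank and nonzero residuals, these criteria classify all blockings for a family of shrinkage priors. With the generalized double Pareto prior, the blocking of Pal, Khare and Hobert is essentially the unique finest one that is compact. With the horseshoe prior and a fixed global scale, many blockings are compact, but none with two or more blocks is Hilbert–Schmidt.

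**Keywords and phrases:** Bayesian shrinkage, blocking, compact operator, double Pareto prior, polyhedral cone, trace class operator.

## 1. Introduction

Let $\mathbf y\in\mathbb R^n$ be a response vector and $X$ an $n\times p$ design matrix. The generalized double Pareto (GDP) model of Armagan, Dunson and Lee (2013) is

$$
\begin{aligned}
\mathbf y\mid\boldsymbol\beta,\sigma^2&\sim N_n(X\boldsymbol\beta,\sigma^2I_n), &\beta_j\mid\sigma^2,\tau_j&\sim N(0,\sigma^2\tau_j),\\
\tau_j\mid\lambda_j&\sim \mathrm{Exp}(\lambda_j^2/2), &\lambda_j&\sim\mathrm{Gamma}(\zeta,\eta),
\end{aligned}\tag{1}
$$

independently over $j$. Here $\zeta,\eta>0$, and $\sigma^2$ has prior density proportional to $(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$ with $\alpha,\xi\ge0$.

Pal, Khare and Hobert (2017) compared two Gibbs samplers for this posterior. The one with blocks $(\boldsymbol\tau,\boldsymbol\lambda)$, $\boldsymbol\beta$ and $\sigma^2$ is never Hilbert–Schmidt. Merging its last two blocks gives a trace class operator, provided that $X$ has full column rank and the least squares residual is nonzero. Trace class operators are useful because they yield geometric ergodicity and permit eigenvalue comparisons with sandwich algorithms (Khare and Hobert, 2011).

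Model (1) has two latent layers, and the successful sampler contains a second blocking decision that is easy to overlook: $\boldsymbol\tau$ and $\boldsymbol\lambda$ are also drawn together. Is that needed? Would a different two-block sampler do as well? More generally, *which partitions of the $3p+1$ unknowns give a compact or Hilbert–Schmidt operator, and what feature of the density decides this?*

Earlier work on these properties, to our knowledge, treats particular samplers by direct estimates of their kernels. The contrast between two and three blocks appears for the Bayesian lasso in Rajaratnam et al. (2019), and for group versions of the lasso in Jin and Tan (2021). For the Normal-Gamma prior, Zhang and Khare (2018) show that the two-block sampler is trace class exactly when the shape parameter exceeds $1/2$. Awadelkarim et al. (2026) give sufficient conditions for the trace class property under generalized inverse Gaussian mixing. General results relating different scan orders and blockings concern the spectral gap rather than compactness (Chlebicka, Łatuszyński and Miasojedow, 2025; Mak and Hobert, 2026).

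We answer the question for a class of densities that contains the full-rank GDP posterior. In logarithmic coordinates, such a density looks from afar like the exponential of a linear function on a polyhedral cone. Theorem 1 says that a sampler is compact exactly when this cone has no *trap*, a nonzero point at which a certain linear system is solvable for each block separately. If there is a trap, no power of the operator is compact. Theorem 2 treats the Hilbert–Schmidt property by counting dimensions. Its sufficiency half needs one extra condition, (A3) below.

Theorem 3 applies these criteria to a family of priors that includes the GDP prior and the horseshoe with fixed global scale. For (1), under the rank and residual conditions above, a sampler is compact if and only if $\sigma^2$ shares a block with *every* $\beta_j$ and each $\tau_j$ shares a block with $\lambda_j$. So both blocking decisions were necessary. Unlike several of the papers just cited, our regression results do not cover rank-deficient designs.

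Several ideas have precedents. A trap corresponds to an improper limiting model with essentially proper full conditionals, the phenomenon studied by Hobert and Casella (1996). Papaspiliopoulos and Roberts (2008) relate the stability of Gibbs samplers to their limiting dynamics in the tails. Reading the convergence of an integral from a polyhedron of exponents is classical (see Nilsson and Passare, 2013), and the last step in the proof of Theorem 2 is power counting in the style of Weinberg (1960).

Section 2 introduces the operators and the class of targets. Section 3 contains the two criteria, Section 4 the classification, and Section 5 two further examples. Theorem 2 is proved in Appendix A, and three auxiliary estimates are proved in Appendix B.

## 2. Gibbs operators and the class of targets

Let each of $w_1,\dots,w_d$ range over $(0,\infty)$ or $\mathbb R\setminus\{0\}$. We record a state as $z=(\varsigma,x)$, where $\varsigma$ is the vector of signs and $x_l=\log|w_l|$. We write $z+h$ for $(\varsigma,x+h)$. Densities are taken with respect to the product of counting measure and Lebesgue measure. The target is

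$$
\pi(z)\propto e^{-H(z)},\qquad H=U-a\cdot x,\qquad U=V+W,\qquad V(x)=\sum_{k\in I_V}c_ke^{b_k\cdot x}. \tag{2}
$$

Here $c_k>0$, and $a$ and the $b_k$ are vectors in $\mathbb R^d$, with $k$ ranging over a finite set $I=I_V\sqcup I_W$. Define the cone

$$\mathcal C=\{u\in\mathbb R^d: b_k\cdot u\le0\text{ for all }k\in I\}.$$

We assume throughout:

**(A1)** Either $W=0$ and $I_W=\emptyset$, or the following holds. The function $W$ is continuously differentiable in $x$. With $\overline W=\sum_{k\in I_W}e^{b_k\cdot x}$ and some $\kappa\ge1$,
$$\kappa^{-1}\overline W\le W\le\kappa\overline W,\qquad|\nabla W|\le\kappa\overline W.$$
Moreover, $W(z+te_1)=e^{-t}W(z)$ for all $t$, and $V$ is nonincreasing in $x_1$.

**(A2)** $a\cdot u<0$ for every nonzero $u\in\mathcal C$.

In regression, $w_1=\sigma^2$ and $W$ comes from the likelihood. Condition (A2) is just propriety. If it fails at $u$, then $e^{-H}$ is bounded below on a tube around the ray through $u$. If it holds, Proposition B1 gives $H\ge c|x|-C$. It also implies that the $b_k$ span $\mathbb R^d$. Here and below, $c$ and $C$ denote positive constants that depend only on the target and the blocks, and that may change from line to line.

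Fix an ordered partition $B_1,\dots,B_m$ of $\{1,\dots,d\}$. The *$B$-fibre* of $z$ is the set of states that agree with $z$ outside $B$. Let $\pi_i(z)$ be the conditional density of block $B_i$, evaluated at $z$. It is positive and continuous. Let $P_i$ be the corresponding Gibbs step, an orthogonal projection on $L^2(\pi)$. The sampler has Markov operator
$$T=P_1\cdots P_m.$$

A *sweep* is a sequence $(z_0,\dots,z_m)$ in which $z_{i-1}$ and $z_i$ lie in the same $B_i$-fibre for each $i$. It is determined by its endpoints, and the transition density from $z_0$ to $z_m$ is $\prod_i\pi_i(z_i)$. Since $\pi(z_{i-1})\pi_i(z_i)=\pi(z_i)\pi_i(z_{i-1})$, the Hilbert–Schmidt norm satisfies

$$
\|T\|_{HS}^2=\iint\prod_{i=1}^m\pi_i(z_{i-1})\,\pi_i(z_i)\,dz_0\,dz_m. \tag{3}
$$

One often discards the first block and studies the marginal chain, whose operator is $TP_1$ restricted to the range of $P_1$. Since $T^{N+1}=(TP_1)^NT$, this operator has a compact power exactly when $T$ does. When $m=2$ we have $TP_1=TT^*$. In that case **the marginal operator is trace class if and only if $T$ is Hilbert–Schmidt**.

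Next we introduce the geometry. Let $\mathbb R^B$ be the span of $\{e_l:l\in B\}$. For $u\in\mathcal C$, put
$$A(u)=\{k:b_k\cdot u=0\},\qquad M_B(u)=\operatorname{argmax}\{a\cdot v:v\in\mathcal C\cap(u+\mathbb R^B)\}.$$
We call $A(u)$ the *active set*, and abbreviate $M_{B_i}$ to $M_i$. By (A2), $M_B(u)$ is a nonempty polytope contained in the ball of radius $C|u|$ about the origin. We say that $u$ is *$B$-optimal* if $u\in M_B(u)$.

We use two standard facts (see Schrijver, 1986).

* *Hoffman's bound* (Hoffman, 1952). For each matrix $\Gamma$ there is a constant $C$ such that $\operatorname{dist}(x,\{v:\Gamma v\le g\})\le C|(\Gamma x-g)^+|$ for all $x$, and all $g$ for which the set is nonempty.
* *Stiemke's lemma.* Given finitely many vectors $g_k$, either $\sum\mu_kg_k=0$ for some $\mu_k>0$, or there is an $h$ with all $g_k\cdot h\le0$ and at least one inequality strict.

## 3. Properties of blocked Gibbs samplers

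Call $A\subseteq I$ *$B$-balanced* if there are numbers $\mu_k>0$, $k\in A$, such that
$$
a_l=\sum_{k\in A}\mu_kb_{kl}\qquad\text{for all }l\in B. \tag{4}
$$
A *trap* is a nonzero $u\in\mathcal C$ such that $A(u)$ is $B_i$-balanced for every $i$. The multipliers may differ from block to block.

**Theorem 1.** *Assume (A1) and (A2). If there is no trap, then $T$ is compact. If there is a trap, then $T$ has positive essential spectral radius, so no power of $T$ is compact.*

**Remark 1.** The criterion consists of finitely many linear feasibility problems, indexed by the faces of $\mathcal C$ and the blocks. Merging blocks cannot create a trap. Hence, within this class, compactness is preserved by merging blocks, and it does not depend on the scan order or on the coefficients $c_k$.

*Proof.* We first use a trap to build remote sets that the chain does not leave too easily. For the converse, we show that all sweeps outside a bounded set are unlikely either forwards or backwards in time.

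**Suppose that $u$ is a trap.** Put $A=A(u)$, and let
$$L_i=\{h\in\mathbb R^{B_i}:b_k\cdot h=0\text{ for }k\in A\},\qquad d_i=\dim L_i.$$
Choose balls $D_i\subset L_i$ centred at $0$, so small that every $u'\in u+\sum_iD_i$ lies in $\mathcal C$, has active set $A$, and satisfies $|u'|\ge|u|/2$.

For such $u'$ and $v\in\mathcal C\cap(u'+\mathbb R^{B_i})$, equation (4) gives $a\cdot(v-u')=\sum_{k\in A}\mu_k\,b_k\cdot v\le0$. Equality holds exactly when $v-u'\in L_i$. Thus $u'$ is $B_i$-optimal and $\dim M_i(u')=d_i$.

For $t\ge1$, let
$$F_t=\Big\{z: x\in t\big(u+\textstyle\sum_iD_i\big)+[-1,1]^d\Big\}.$$
This set is a product over the blocks, and its $i$th factor has volume at least $ct^{d_i}$. By Proposition B2, $\pi_i\ge ct^{-d_i}$ on $F_t$. Hence $P_i1_{F_t}\ge c_*1_{F_t}$, with $c_*>0$ independent of $t$ and $i$. It follows that $T^N1_{F_t}\ge c_*^{mN}1_{F_t}$.

The sets $F_t$ leave every bounded set as $t\to\infty$, so the functions $1_{F_t}/\|1_{F_t}\|$ tend weakly to zero. Therefore $T^N$ has essential norm at least $c_*^{mN}$, and the essential spectral radius of $T$ is at least $c_*^m$.

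**Now suppose that there is no trap.** Let $(Z_0,\dots,Z_m)$ be a sweep of the stationary sampler. For a set $G$ of sweeps, define $T_G$ by
$$\langle f,T_Gg\rangle=\mathbb E[f(Z_0)g(Z_m);G].$$
Call $G$ *$\varepsilon$-rare* if, for some $i$, it has the form $\{(z_{i-1},z_i)\in D\}$ or $\{(z_i,z_{i-1})\in D\}$, where
$$\sup_zP_i\big(z,\{z':(z,z')\in D\}\big)\le\varepsilon.$$
In the first case $\mathbb P(G\mid Z_0)\le\varepsilon$. In the second, reversibility of $P_i$ gives $\mathbb P(G\mid Z_m)\le\varepsilon$. By the Cauchy–Schwarz inequality, $\|T_G\|\le N\sqrt\varepsilon$ whenever $G$ is covered by $N$ such sets.

If $G$ is bounded, then $T_G$ has a bounded kernel with respect to $\pi$ and is compact. So it is enough to cover the complement of a bounded set by $N$ sets that are $\varepsilon$-rare, with $N$ independent of $\varepsilon$.

*Step 1: large values of $U$.* Let $R$ be large. By Proposition B3, a sweep with $\max_iU(z_i)\ge R$ admits one of a fixed finite list of moves $z'\mapsto z''$ that lowers $H$ by at least $cR$. Given the neighbouring state $z$, each move is an injection of the fibre into itself, with Jacobian at least $2^{-d}$. By a change of variables, the set of $z'$ on which it lowers $H$ by $cR$ has conditional probability at most $2^de^{-cR}$.

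Fix $R$ so that this is at most $\varepsilon$, and discard these sweeps. There is $r_0\ge1$ such that the remaining sweeps satisfy $b_k\cdot x_i\le r_0$ for all $k$ and $i$.

*Step 2: unbalanced sets.* For $r_0\le r<r'$ and $A\subseteq I$, let
$$F(A,r,r')=\{z:\ -r\le b_k\cdot x\le r_0\text{ for }k\in A,\quad b_k\cdot x<-r'\text{ for }k\notin A\}.$$
We claim that if $A$ is not $B_i$-balanced, then
$$
\sup_zP_i\big(z,F(A,r,r')\big)\to0\qquad\text{as }r'\to\infty. \tag{5}
$$

Stiemke's lemma provides $h\in\mathbb R^{B_i}$ with $a\cdot h\ge0$ and $b_k\cdot h\le0$ for $k\in A$, where at least one inequality is strict. Write $F=F(A,r,r')$. For $0\le t\le cr'$, all the quantities $b_k\cdot x$ are at most $r_0$ on $F+th$. Hence $U\le Ce^{r_0}$ there, and
$$P_i(z,F+th)\ge\exp(t\,a\cdot h-Ce^{r_0})\,P_i(z,F).$$
If $a\cdot h>0$, taking $t=cr'$ proves (5). Otherwise $b_k\cdot h<0$ for some $k\in A$. The translates $F+th$, with $t$ a multiple of $(r+r_0+1)/|b_k\cdot h|$, are then disjoint. The number of them with $t\le cr'$ tends to infinity, and (5) follows again.

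*Step 3: separation of scales.* Put $J=(m+1)|I|+1$, and let $C_0$ be a large constant. Choose $r_1=r_0<r_2<\dots<r_{J+1}$ successively so that $r_{l+1}\ge C_0r_l$ and
$$\sup_zP_i\big(z,F(A,r_l,r_{l+1})\big)\le\varepsilon$$
whenever $A$ is not $B_i$-balanced. Discard the sweeps for which $z_{i-1}$ or $z_i$ lies in such a set, for some $i$, $l$ and $A$. The number of rare sets used does not depend on $\varepsilon$.

Consider a remaining sweep. By the pigeonhole principle, some interval $(r_l,r_{l+1}]$ contains none of the numbers $-b_k\cdot x_i$. Thus $z_i\in F(A_i,r_l,r_{l+1})$ for certain sets $A_0,\dots,A_m$, and both $A_{i-1}$ and $A_i$ are $B_i$-balanced. Fix one choice of multipliers in (4) for each balanced pair $(A,B_i)$. With $h=x_i-x_{i-1}\in\mathbb R^{B_i}$,
$$\sum_{k\in A_{i-1}}\mu_k\,b_k\cdot h=a\cdot h=\sum_{k\in A_i}\mu_k'\,b_k\cdot h.$$
For $k\in A_{i-1}\cap A_i$ we have $|b_k\cdot h|\le2r_l$. For $k\in A_{i-1}\setminus A_i$ we have $b_k\cdot h<r_l-r_{l+1}$. For $k\in A_i\setminus A_{i-1}$ we have $b_k\cdot h>r_{l+1}-r_l$. If $C_0$ is large enough, the identity therefore forces $A_{i-1}=A_i$.

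So all the $A_i$ equal a single set $A$, which is balanced for every block. Suppose that $A\ne I$. Let $u$ be the orthogonal projection of $x_0$ onto $\{v:b_k\cdot v=0\text{ for }k\in A\}$. Then $|u-x_0|\le Cr_l$, so $b_k\cdot u<0$ for every $k\notin A$ when $C_0$ is large enough. This makes $u$ a trap, a contradiction.

Hence $A=I$ and $|b_k\cdot x_i|\le r_J$ for all $k$ and $i$. Since the $b_k$ span $\mathbb R^d$, the remaining sweeps form a bounded set. □

We turn to the Hilbert–Schmidt property. Define the linear space and the cone
$$Y=\{(u_0,\dots,u_m):u_i-u_{i-1}\in\mathbb R^{B_i}\text{ for all }i\},\qquad\widehat{\mathcal C}=Y\cap\mathcal C^{m+1}.$$
A point $\mathbf u\in\widehat{\mathcal C}$ is a *stall* if $u_{i-1}$ and $u_i$ are both $B_i$-optimal for every $i$. In other words, it is a sweep of block coordinate ascent for $a\cdot u$ on $\mathcal C$ that makes no progress. For a stall, let
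$$e(\mathbf u)=\text{dimension of the smallest face of }\widehat{\mathcal C}\text{ containing }\mathbf u,\qquad\delta(\mathbf u)=2\sum_{i=1}^m\dim M_i(u_i).$$
The sufficiency half of the next theorem uses the following condition.

**(A3)** For every stall $\mathbf u$ and every $i$, the function $W$ is invariant under translation by differences of points of $M_i(u_i)$.

This is automatic if $W=0$, or if zero is the only stall.

**Theorem 2.** *Assume (A1) and (A2). If $T$ is Hilbert–Schmidt, then*
$$
e(\mathbf u)<\delta(\mathbf u)\quad\text{for every nonzero stall }\mathbf u. \tag{6}
$$
*Conversely, (6) and (A3) imply that $T$ is Hilbert–Schmidt. In particular, $T$ is Hilbert–Schmidt whenever zero is the only stall.*

The proof is given in Appendix A.

## 4. Classification of the shrinkage samplers

Keep the first line of (1) and the prior on $\sigma^2$. Replace the second line by
$$
\tau_j\mid\psi_j\sim\mathrm{Gamma}(\rho,\psi_j),\qquad \psi_j\text{ has density proportional to }\psi^{\omega-1}e^{-\eta_0\psi^\gamma}, \tag{7}
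$$
where $\rho,\omega,\gamma,\eta_0>0$ and $\psi_j$ is a rate parameter.

The GDP model is the case $\rho=1$, $\omega=\zeta/2$, $\gamma=1/2$, $\eta_0=\sqrt2\,\eta$, with $\psi_j=\lambda_j^2/2$. The case $\gamma=1$ gives the three parameter beta normal priors of Armagan, Dunson and Clyde (2011), with fixed global scale. Among these, $\rho=\omega=1/2$ is the horseshoe (Carvalho, Polson and Scott, 2010). Let $P_X$ denote the projection onto the column space of $X$.

**Theorem 3.** *Let $\operatorname{rank}(X)=p$ and $\mathbf y^T(I_n-P_X)\mathbf y+2\xi>0$. Take any ordered partition of the $3p+1$ scalar unknowns in model (7). Then $T$ is compact if and only if both of the following hold.*

1. *The variables $\sigma^2,\beta_1,\dots,\beta_p$ all lie in one block.*
2. *If $\rho>1/2$, each $\tau_j$ shares a block with $\psi_j$. If $\rho<1/2$, each $\tau_j$ shares a block with $\beta_j$. If $\rho=1/2$, nothing further is required.*

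*Otherwise no power of $T$ is compact. When $\rho\ne1/2$, every compact $T$ is Hilbert–Schmidt. When $\rho=1/2$, no sampler with two or more blocks is Hilbert–Schmidt.*

*Proof.* We identify the cone, then find its traps, and finally examine its stalls.

*The cone.* The posterior has the form (2), with
$$W=\frac{|\mathbf y-X\boldsymbol\beta|^2+2\xi}{2\sigma^2},\qquad V=\sum_j\Big(\frac{\beta_j^2}{2\sigma^2\tau_j}+\tau_j\psi_j+\eta_0\psi_j^\gamma\Big),$$
$$e^{a\cdot x}=(\sigma^2)^{-(n+p)/2-\alpha}\prod_j|\beta_j|\,\tau_j^{\rho-1/2}\psi_j^{\rho+\omega}.$$
The hypotheses make $W$ comparable to $\overline W=(1+\sum_j\beta_j^2)/\sigma^2$. The rest of (A1) is immediate.

Put $s=\log\sigma^2$, $\theta_j=\log(\beta_j^2/\sigma^2)$, $t_j=\log\tau_j$ and $v_j=\log\psi_j$. Then
$$a\cdot x=-\Big(\frac n2+\alpha\Big)s+\sum_j\Big[\frac{\theta_j}2+\Big(\rho-\frac12\Big)t_j+(\rho+\omega)v_j\Big].$$
The cone is given by $s\ge0$ and, for each $j$, by four constraints that we number in this order:
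$$\theta_j\le0,\qquad\theta_j\le t_j,\qquad t_j+v_j\le0,\qquad v_j\le0.$$
The cone for the triple $(\theta_j,t_j,v_j)$ is generated by $(0,0,-1)$, $(0,1,-1)$, $(-1,0,0)$ and $(-1,-1,0)$. The bracket above is negative at each generator, so (A2) holds.

Attach the multiplier $\mu_0$ to $s\ge0$, and $\mu_{j1},\dots,\mu_{j4}$ to the other constraints. In the original coordinates, the equations (4) read
$$
\begin{aligned}
[\sigma^2]:&\quad\mu_0+\textstyle\sum_j(\mu_{j1}+\mu_{j2})=(n+p)/2+\alpha, &\qquad[\beta_j]:&\quad\mu_{j1}+\mu_{j2}=1/2,\\
[\tau_j]:&\quad\mu_{j3}-\mu_{j2}=\rho-1/2, &\qquad[\psi_j]:&\quad\mu_{j3}+\gamma\mu_{j4}=\rho+\omega.
\end{aligned}
$$
Active constraints must have positive multipliers, and inactive ones have multiplier zero. The whole system has a strictly positive solution $\mu^\circ$, obtained by choosing any $\mu_{j2}\in((1/2-\rho)^+,1/2)$. It has $\mu_0^\circ=n/2+\alpha$.

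*Traps.* Suppose that $u$ is a trap. By $[\beta_j]$, constraint 1 or 2 is active. By $[\psi_j]$, constraint 3 or 4 is active. Hence each triple is zero, or lies on the ray through $(0,1,-1)$, or lies on the ray through $(-1,-1,0)$. Since $u\ne0$, at least one of the following occurs.

* We have $s>0$, so $\mu_0=0$. Then $[\sigma^2]$ is incompatible with the $p$ equations $[\beta_j]$ taken together. So condition 1 fails.
* Some triple lies on the first ray, where only constraints 1 and 3 are active. Then $[\tau_j]$ gives $\mu_{j3}=\rho-1/2$, which requires $\rho>1/2$. But $[\psi_j]$ gives $\mu_{j3}=\rho+\omega$. So $\tau_j$ and $\psi_j$ lie in different blocks.
* Some triple lies on the second ray, where only constraints 2 and 4 are active. Then $[\tau_j]$ gives $\mu_{j2}=1/2-\rho$, which requires $\rho<1/2$. But $[\beta_j]$ gives $\mu_{j2}=1/2$. So $\tau_j$ and $\beta_j$ lie in different blocks.

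Thus conditions 1 and 2 exclude traps.

Conversely, suppose that $\beta_j$ and $\sigma^2$ lie in different blocks. Take $s=1$ and all triples zero. Use $\mu^\circ$ with $\mu_0$ set to zero, and in the block of $\sigma^2$ increase $\mu_{j1}$ by $n/2+\alpha$. This exhibits a trap.

If condition 2 fails at $j$, put the $j$th triple on the appropriate ray, and set $s$ and the other triples to zero. Use $\mu^\circ$ for the other indices. For index $j$, choose the multipliers as follows.

* If $\rho>1/2$, take $\mu_{j1}=1/2$. Take $\mu_{j3}=\rho-1/2$ in the block of $\tau_j$, and $\mu_{j3}=\rho+\omega$ in the other blocks.
* If $\rho<1/2$, take $\mu_{j4}=(\rho+\omega)/\gamma$. Take $\mu_{j2}=1/2-\rho$ in the block of $\tau_j$, and $\mu_{j2}=1/2$ in the other blocks.

In each case $[\sigma^2]$ yields $\mu_0>0$, so we have a trap. Theorem 1 now gives the assertions about compactness.

*Stalls.* From now on we may assume conditions 1 and 2. By condition 1, we can treat $s$ and the $\theta_j$ as the coordinates of one block. The maximization problems then separate over $s$ and the triples. Recall that each coordinate changes at only one step of a sweep.

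If $\rho>1/2$, write
$$(\rho-\tfrac12)t_j+(\rho+\omega)v_j=(\rho-\tfrac12)(t_j+v_j)+(\omega+\tfrac12)v_j.$$
For any $\theta_j\le0$, the unique feasible maximizer is $t_j=v_j=0$. In a stall this holds at both ends of the step that updates $(\tau_j,\psi_j)$, and hence throughout. The step that updates $(\boldsymbol\beta,\sigma^2)$ then forces $s=\theta_j=0$.

If $\rho<1/2$, the identity
$$\tfrac12\theta_j+(\rho-\tfrac12)t_j=(\tfrac12-\rho)(\theta_j-t_j)+\rho\theta_j$$
forces $\theta_j=t_j=0$ in the same way, and then $v_j=s=0$. In both cases zero is the only stall, so $T$ is Hilbert–Schmidt by Theorem 2.

Finally, let $\rho=1/2$ and $m\ge2$. Now $a\cdot x$ does not involve $t_j$. For some $j$, the variables $\beta_j,\tau_j,\psi_j$ are not all in one block. Set $s$ and the other triples to zero, and let $0<r'<r$.

* If $\tau_j$ and $\psi_j$ lie in different blocks, keep $\theta_j=0$ and $v_j=-r$ throughout. Let $t_j=r$ on the side of the $\tau_j$-step where $\psi_j$ is updated, and $t_j=r'$ on the other side.
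* Otherwise, keep $\theta_j=-r$ and $v_j=0$ throughout. Let $t_j=-r$ on the side of the $\tau_j$-step where $\beta_j$ is updated, and $t_j=-r'$ on the other side.

These sequences are stalls. At the $\tau_j$-step the maximizers form a segment, given by $t_j\in[0,r]$ or $t_j\in[-r,0]$ respectively. At every other step the maximizer is unique. Thus $\delta=2$. The active sets do not depend on the two parameters $(r,r')$, so $e\ge2$. Condition (6) fails, and $T$ is not Hilbert–Schmidt. □

**Corollary 1.** *In the GDP model (1), under the hypotheses of Theorem 3, the following are equivalent: $T$ is Hilbert–Schmidt; $T$ is compact; some power of $T$ is compact; every block is a union of sets from*
$$\{\boldsymbol\beta,\sigma^2\},\ \{\tau_1,\lambda_1\},\ \dots,\ \{\tau_p,\lambda_p\}.$$

The pairs $(\tau_j,\lambda_j)$ are conditionally independent given $(\boldsymbol\beta,\sigma^2)$. Updating them consecutively is therefore the same as updating them jointly. In this sense, the blocking of Pal, Khare and Hobert is the unique finest compact one. Having only two blocks is not what matters: the samplers with blocks $\{\boldsymbol\beta,\sigma^2,\boldsymbol\lambda\},\{\boldsymbol\tau\}$ and $\{\boldsymbol\beta,\sigma^2,\boldsymbol\tau\},\{\boldsymbol\lambda\}$ have no compact power.

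Within (7), the value $\rho=1/2$ of the horseshoe is the only one for which the sampler with blocks $\{\boldsymbol\beta,\sigma^2\},\{\boldsymbol\tau\},\{\boldsymbol\psi\}$ is compact. None of these negative statements rules out geometric ergodicity.

## 5. Examples

### 5.1. A hyperprior that destroys compactness

Under the hypotheses of Theorem 3, give $\eta$ in (1) a gamma prior with shape $\nu>0$. Append a Gibbs step for $\eta$ to the trace class sampler, so that the blocks are $\{\boldsymbol\tau,\boldsymbol\lambda\}$, $\{\boldsymbol\beta,\sigma^2\}$ and $\{\eta\}$. Condition (A1) holds as before. The posterior is proper, because the likelihood integrated over $(\boldsymbol\beta,\sigma^2)$ is bounded in $\boldsymbol\tau$. So (A2) holds too.

Consider the point
$$(\log\sigma^2,\ \log|\beta_j|,\ \log\tau_j,\ \log\lambda_j,\ \log\eta)=(0,-1,-2,1,-1).$$
The active monomials are $1/\sigma^2$, $\beta_j^2/(\sigma^2\tau_j)$, $\lambda_j^2\tau_j$ and $\eta\lambda_j$. In $e^{a\cdot x}$, the exponents of $\lambda_j$ and $\eta$ are $\zeta+2$ and $p\zeta+\nu$. The multipliers $(n/2+\alpha,\,1/2,\,1,\,\zeta)$ solve (4) for the first two blocks. Replacing the last multiplier by $\zeta+\nu/p$ solves (4) for the third. This point is a trap, so the enlarged sampler has no compact power, whichever gamma prior is used.

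### 5.2. A trace class sampler with nonzero stalls

Condition (6) is strictly weaker than the absence of nonzero stalls. On $(0,\infty)^4$, take the density proportional to
$$\frac1{w_3w_4}\exp\Big(-\frac{w_2}{w_1}-\frac{w_1^2}{w_3w_4}-\frac{w_2}{w_3}-\frac{w_2}{w_4}-w_3-w_4\Big),$$
with blocks $\{1\}$ and $\{2,3,4\}$. Here $W=0$ and $a\cdot x=x_1+x_2$, and (A2) is easily checked.

A point of $\mathcal C$ is optimal for the first block when $2x_1=x_3+x_4$. It is optimal for the second when $x_2=x_1$, which leaves $(x_3,x_4)$ free in $[x_1,0]^2$. The nonzero stalls are therefore given by $u_0=u_1=-r(1,1,1,1)$ and $u_2\in\{(-r,-r)\}\times[-r,0]^2$, with $r>0$. They have $e\le3<4=\delta$, so the marginal chain is trace class.

## References

Armagan, A., Dunson, D. B. and Clyde, M. (2011). Generalized beta mixtures of Gaussians. *Advances in Neural Information Processing Systems* **24**.

Armagan, A., Dunson, D. B. and Lee, J. (2013). Generalized double Pareto shrinkage. *Statistica Sinica* **23** 119–143.

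Awadelkarim, E., Bolin, D., Jin, X., Simas, A. B. and Wallin, J. (2026). Geometric ergodicity of Gibbs samplers for linear latent models with GIG variance mixtures. arXiv:2602.07944.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97** 465–480.

Chlebicka, I., Łatuszyński, K. and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. arXiv:2304.02109.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *J. Amer. Statist. Assoc.* **91** 1461–1473.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

Jin, R. and Tan, A. (2021). Fast Markov chain Monte Carlo for high dimensional Bayesian regression models with shrinkage priors. *J. Comput. Graph. Statist.* **30**. arXiv:1903.06964.

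Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Annals of Statistics* **39** 2585–2606.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Nilsson, L. and Passare, M. (2013). Mellin transforms of multivariate rational functions. *J. Geom. Anal.* **23** 24–46.

Pal, S., Khare, K. and Hobert, J. P. (2017). Trace class Markov chains for Bayesian inference with generalized double Pareto shrinkage priors. *Scandinavian Journal of Statistics* **44** 307–323.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Annals of Statistics* **36** 95–117.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *J. Comput. Graph. Statist.* **28** 174–184.

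Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Wiley, Chichester.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Physical Review* **118** 838–849.

Zhang, L. and Khare, K. (2018). Trace class Markov chains for the Normal-Gamma Bayesian shrinkage model. arXiv:1804.05915.

## Appendix A. Proof of Theorem 2

Let $\Sigma$ be the set of stalls. A point $u\in\mathcal C$ is $B$-optimal exactly when no $h\in\mathbb R^B$ satisfies both $a\cdot h>0$ and $b_k\cdot h\le0$ for all $k\in A(u)$. In that case $M_B(u)-u$ generates the cone
$$\{h\in\mathbb R^B:a\cdot h=0,\ b_k\cdot h\le0\text{ for }k\in A(u)\}.$$
Optimality thus depends only on the active set, and persists when that set grows. Consequently $\Sigma$ is a union of closed faces of $\widehat{\mathcal C}$, and $\delta$ is constant on the relative interior of each. We regard (3) as an integral over $Y$, summed over finitely many signs.

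**Necessity.** Let $G\subseteq\Sigma$ be a face of dimension $e\ge1$, and let $\delta$ be the value on its relative interior. By Proposition B2, the integrand in (3) is at least $c(1+|\mathbf u|)^{-\delta}$ within unit distance of any relative interior point $\mathbf u$ of $G$. Hence
$$\|T\|_{HS}^2\ge c\int_G(1+|\mathbf u|)^{-\delta}\,d\mathbf u,$$
which is infinite if $\delta\le e$.

**Sufficiency.** We show that the integrand decays quickly away from $\Sigma$, and that along $\Sigma$ it is controlled by the volumes of the sets of maximizers.

Fix a sweep with logarithmic coordinates $\mathbf x\in Y$. Let $\mathbf u$ be a nearest point of $\Sigma$, and put
$$r=|\mathbf x-\mathbf u|,\qquad Q=1+\max_iU(z_i).$$
Let $\Delta_i(z)$ be $H(z)$ minus the minimum of $H$ on the $B_i$-fibre of $z$. Let $N_i$ be the integral of $e^{-\Delta_i}$ over the $B_i$-fibre of $z_i$. The integrand in (3) equals
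$$e^{-\Delta}\prod_iN_i^{-2},\qquad\text{where }\Delta=\sum_i\big[\Delta_i(z_{i-1})+\Delta_i(z_i)\big].$$

*Step 1: $\Delta\ge c(Q+\sqrt r)-C$.* Proposition B3 gives $\Delta\ge cQ-C$. For $\mathbf v\in\widehat{\mathcal C}$, define
$$\Delta^0(\mathbf v)=\sum_i\sum_{j\in\{i-1,i\}}\max\{a\cdot h:h\in\mathbb R^{B_i},\ v_j+h\in\mathcal C\}.$$
This function vanishes exactly on $\Sigma$. By linear programming duality, it is the minimum of finitely many linear functions that are nonnegative on $\widehat{\mathcal C}$. Applying Hoffman's bound to the zero set of each in $\widehat{\mathcal C}$ gives $\Delta^0(\mathbf v)\ge c\operatorname{dist}(\mathbf v,\Sigma)$.

Put $\Lambda=1+\log Q$, so that $1\le\Lambda\le Q$. Since $b_k\cdot x_j\le C\Lambda$ for all $k$ and $j$, Hoffman's bound provides $\mathbf v\in\widehat{\mathcal C}$ with $|\mathbf x-\mathbf v|\le C\Lambda$. Thus $\Delta^0(\mathbf v)\ge cr-C\Lambda$. So for some $i$, some $j\in\{i-1,i\}$ and some $h\in\mathbb R^{B_i}$,
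$$a\cdot h\ge cr-C\Lambda,\qquad b_k\cdot(x_j+h)\le C\Lambda\quad\text{for all }k.$$
By linearity, $b_k\cdot(x_j+h/\Lambda)\le(b_k\cdot x_j)^++C$. Hence $U(z_j+h/\Lambda)\le CQ$, and
$$\Delta\ge H(z_j)-H(z_j+h/\Lambda)\ge cr/Q-CQ.$$
A suitable convex combination of the two lower bounds gives $\Delta\ge c(Q+r/Q)-C$. The claim follows because $Q+r/Q\ge2\sqrt r$.

*Step 2: the normalizing integrals.* Put $L=Q+r$. Let $\mathbb B_i$ be the unit ball of $\mathbb R^{B_i}$, and let $\mathrm{vol}_i$ be the $|B_i|$-dimensional volume of $M_i(u_i)+\mathbb B_i$. We claim that
$$
N_i\ge cL^{-2|B_i|}\,\mathrm{vol}_i. \tag{8}
$$

Let $z^*$ minimize $H$ on the fibre. Then $H(z^*)\le H(z_i)\le-a\cdot u_i+CL$. By Proposition B1, $U(z^*)\le CL$, and there is $u^*\in M_i(u_i)$ with $|x^*-u^*|\le CL$.

Take $h\in M_i(u_i)-u^*$. Then $a\cdot h=0$, and $b_k\cdot(x^*+h)\le CL$ for all $k$. It follows that
$$e^{b_k\cdot(x^*+h/L^2)}\le(1+e^{b_k\cdot x^*})\,e^{C/L}.$$
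Since $V(x^*)\le CL$, we obtain $V(x^*+h/L^2)\le V(x^*)+C$. By (A3), this translation does not change $W$. Because $|\nabla U|\le CU$, a further displacement of length at most $L^{-2}$ changes $H$ by at most $C$. Thus $\Delta_i\le C$ on $z^*+L^{-2}(M_i(u_i)-u^*+\mathbb B_i)$, which proves (8).

Together, Steps 1 and 2 bound the integrand in (3) by
$$
Ce^{-c\sqrt r}\prod_i\mathrm{vol}_i^{-2}. \tag{9}
$$
If $\Sigma=\{0\}$, this is integrable and the proof is complete.

*Step 3: power counting.* Otherwise, triangulate $\Sigma$ into finitely many simplicial cones. Suppose that $\mathbf u$ lies in one with generators $\mathbf g^1,\dots,\mathbf g^q$, labelled so that
$$\mathbf u=\sum_jt_j\mathbf g^j,\qquad t_1\ge\dots\ge t_q\ge0.$$
Put $\mathbf f^j=\mathbf g^1+\dots+\mathbf g^j$. This is a nonzero stall, and any face containing it contains $\mathbf g^1,\dots,\mathbf g^j$. So $e(\mathbf f^j)\ge j$, and (6) gives
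$$\delta_j:=\delta(\mathbf f^j)\ge j+1\ge j(1+1/q).$$

Let $D_{ij}=M_i(f^j_i)-f^j_i$ and $d_{ij}=\dim D_{ij}$, with $d_{i0}=0$. Since $\mathbf u-t_j\mathbf f^j\in\widehat{\mathcal C}$, each point of $u_i+t_jD_{ij}$ lies in $\mathcal C$. It also has the same value of $a\cdot u$ as the $B_i$-optimal point $u_i$. Hence
$$t_jD_{ij}\subseteq M_i(u_i)-u_i.$$
The same argument shows that $D_{i,j-1}\subseteq D_{ij}$.

Choose a basis of $\mathbb R^{B_i}$ that contains $d_{ij}-d_{i,j-1}$ vectors from $D_{ij}$ for each $j$. The convex set $M_i(u_i)-u_i+\mathbb B_i$ contains the origin and $ch$ for every basis vector $h$. It contains $c(1+t_j)h$ when $h$ was chosen from $D_{ij}$. The simplex spanned by these points gives
$$\mathrm{vol}_i\ge c\prod_j(1+t_j)^{d_{ij}-d_{i,j-1}}.$$
With $t_{q+1}=0$, we conclude that
$$\prod_i\mathrm{vol}_i^2\ge c\prod_{j=1}^q\Big(\frac{1+t_j}{1+t_{j+1}}\Big)^{\delta_j}\ge c\prod_{j=1}^q(1+t_j)^{1+1/q}.$$

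Therefore (9) is at most a finite sum, over the simplicial cones, of terms
$$C\int_{[0,\infty)^q}\exp\Big(-c\,\Big|\mathbf x-\sum_jt_j'\mathbf g^j\Big|^{1/2}\Big)\prod_j(1+t_j')^{-1-1/q}\,dt'.$$
To see this, restrict the integral to $t_j\le t_j'\le t_j+1$. By Tonelli's theorem, each term is integrable over $\mathbf x\in Y$. Hence (3) is finite. □

## Appendix B. Auxiliary estimates

**Proposition B1.** *If $u\in\mathcal C$ is $B$-optimal, then for every state $z$,*
$$\tfrac12U(z)+c\operatorname{dist}(x,M_B(u))\le H(z)+a\cdot u+C\big(1+|x_{B^c}-u_{B^c}|\big).$$
*In particular, taking $B=\{1,\dots,d\}$ and $u=0$ gives $H\ge c|x|-C$.*

*Proof.* Put $g=\sum_k(b_k\cdot x)^++|x_{B^c}-u_{B^c}|$. By Hoffman's bound, $x$ lies within distance $Cg$ of $\mathcal C\cap(u+\mathbb R^B)$. Hence $a\cdot x\le a\cdot u+Cg$. The polytope $M_B(u)$ is obtained by adding the constraint $a\cdot v\ge a\cdot u$, so a second application gives
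$$c\operatorname{dist}(x,M_B(u))\le g+(a\cdot u-a\cdot x)^+\le a\cdot u-a\cdot x+Cg.$$
Finally, $U\ge c\sum_ke^{b_k\cdot x}$. So any fixed multiple of $\sum_k(b_k\cdot x)^+$ is at most $U/2$ plus a constant. □

**Proposition B2.** *If $u\in\mathcal C$ is $B_i$-optimal and $|x-u|\le\sqrt d$, then*
$$\pi_i(z)\ge c\,(1+|u|)^{-\dim M_i(u)}.$$

*Proof.* We have $U(z)\le C$, so $e^{-H(z)}\ge ce^{a\cdot u}$. By Proposition B1, every $z'$ in the fibre of $z$ satisfies
$$e^{-H(z')}\le Ce^{a\cdot u}\,e^{-c\operatorname{dist}(x',M_i(u))}.$$
Since $M_i(u)$ has diameter at most $C|u|$, the last factor has integral at most $C(1+|u|)^{\dim M_i(u)}$ over the fibre. □

**Proposition B3.** *There are $c>0$, $R_0<\infty$ and a finite set $\mathcal H$ of multiples of coordinate vectors with the following property. Suppose that a sweep has $Q:=\max_iU(z_i)\ge R_0$. Then for some $i$, and some ordering $(z,z')$ of the pair $z_{i-1},z_i$,*
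$$H(z'')\le H(z')-cQ,$$
*where either $z''=z'+h$ with $h\in\mathcal H\cap\mathbb R^{B_i}$, or $z''=(\varsigma',(x+x')/2)$.*

*Proof.* Suppose not. For $N=1,2,\dots$, apply this supposition with $c=1/N$, $R_0=N$ and $\mathcal H=\{\pm e_l/j:l\le d,\ j\le N\}$. We obtain a sequence of sweeps with $Q\to\infty$, along which every midpoint move, and every permitted translation by a fixed $\pm e_l/j$, lowers $H$ by at most $o(Q)$.

Write $V_k=c_ke^{b_k\cdot x}$. Take consecutive states, ordered so that $H(z')\ge H(z)$, and let $z''$ be the midpoint. Then $V_k(z'')=\sqrt{V_k(z)V_k(z')}$. By (A1) and the Cauchy–Schwarz inequality, $W(z'')\le\kappa^2\sqrt{W(z)W(z')}$. Comparing $H(z'')$ with the average of $H(z)$ and $H(z')$ gives
$$
\frac12\sum_{k\in I_V}\Big(\sqrt{V_k(z)}-\sqrt{V_k(z')}\Big)^2+\frac{W(z)+W(z')}2-\kappa^2\sqrt{W(z)W(z')}\le o(Q). \tag{10}
$$

If $W\neq0$, translation by $e_1$ lowers $H$ by at least $(1-e^{-1})W+a_1$. Hence $W=o(Q)$ at both ends of the step that updates coordinate 1. If one of $W(z)$ and $W(z')$ is $o(Q)$, then so is their geometric mean. In that case (10) shows that both are $o(Q)$, and that $V_k(z)-V_k(z')=o(Q)$ for every $k$. These conclusions propagate along the whole sweep. When $W=0$, they follow from (10) directly.

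After passing to a subsequence, $V_k(z_i)/Q\to q_k$ for all $i$, where the $q_k$ do not depend on $i$ and $\sum_kq_k=1$. Apply the translation $h=\pm e_l/j$ at the step that updates coordinate $l$. By (A1), $W$ remains $o(Q)$, so in the limit
$$\sum_kq_k\big(1-e^{b_k\cdot h}\big)\le0.$$
Letting $j\to\infty$, for both signs and all $l$, gives $\sum_kq_kb_k=0$. Therefore $\sum_kq_k\,b_k\cdot x_0=0$ for every sweep in the sequence. But $b_k\cdot x_0\to+\infty$ whenever $q_k>0$, a contradiction. □
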